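\documentclass{article}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[a4paper,total={6.8in,9in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1]{\par\medskip\noindent{\it Proof of #1.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sV}{\mathsf{V}}

\begin{document}
\title{Quantum pricing for the simplex method beyond Grover search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nannicini's quantum pricing subroutine for the simplex method costs $\Ot(\sqrt n/\epsilon)$ quantum linear system solves, where $n$ is the number of variables and $\epsilon$ the optimality tolerance. We reduce this to the equivalent of $\Ot(\sqrt n+n^{1/4}/\epsilon)$ solves, measured in queries to the basis. For well-conditioned bases, $\Ot(n^{1/4}/\epsilon)$ solves suffice to find a column with negative reduced cost, whatever the value of $\epsilon$. The exponent $1/4$ is optimal when the basis is accessed through a block encoding. The savings carry over to the running time. With $m$ constraints, condition number $\kappa$ and quantum RAM, the bound $\Ot(\kappa\sqrt{mn}/\epsilon)$ becomes $\Ot(\kappa\sqrt n(\sqrt m+m^{1/3}/\epsilon))$, and it decreases further if the memory is writable in superposition. The main tool is a test that examines many reduced costs together without estimating them one at a time.
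\end{abstract}

\section{Introduction}
\label{sec:intro}
Every iteration of the simplex method starts with {\em pricing}: finding a nonbasic column with negative reduced cost, or concluding that the basis is optimal. Nannicini \cite{nan} showed that a quantum computer can do this without forming the basis inverse. His subroutine tests one column to tolerance $\epsilon$ with $\Ot(1/\epsilon)$ runs of a quantum linear system algorithm (QLSA), and places this test inside Grover search. The result, \cite[Thm.~1]{nan}, is a cost of $\Ot(\sqrt n/\epsilon)$ linear system solves, or time $\Ot(\kappa\sqrt{mn}/\epsilon)$ with quantum RAM (QRAM).

Search requires $\sqrt n$ queries and amplitude estimation requires $1/\epsilon$, so their product looks hard to avoid. However, the $n$ reduced costs are all affine functions of one dual vector. We show that this is enough to lower the product.

\paragraph{Our results.}
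Consider $\min\{c^\top x: Ax=b,\ x\ge0\}$ with $A\in\R^{m\times n}$, a basis $B$, and nonbasic set $N$. We normalize so that $\|A_B\|\le1$, $\|A_B^{-1}\|\le\kappa$ and $\|c_B\|=1$. As in \cite{nan}, the tolerance on a reduced cost $\bar c_k$ is relative: it applies to the {\em price}
\[
\zeta_k:=-\bar c_k/\|(A_B^{-1}A_k,c_k)\|,\qquad \zeta^*:=\max_{k\in N}\zeta_k .
\]
The basis is given by a block encoding $U_B$ with normalization $\alpha$. One solve takes $\Ot(\alpha\kappa)$ calls to $U_B$, so the bound to beat is $\Ot(\alpha\kappa\sqrt n/\epsilon)$. Throughout, $0<\epsilon\le1/2$, and subroutines are correct with probability at least $2/3$.

\begin{theorem}
\label{thm:main}
Fix a constant $\xi\in(0,1/2]$. There is a quantum subroutine that either declares the basis optimal, in which case $\zeta^*<\epsilon$, or returns $k\in N$ with $\zeta_k\ge(1-\xi)\max\{\zeta^*,\epsilon\}$. It makes
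\[
\Ot\Big(\alpha\kappa\Big(\sqrt n+\frac{n^{1/4}}{\epsilon}\Big)\Big)
\]
calls to $U_B$, and $\Ot(\kappa\sqrt n/\epsilon)$ calls to the oracles for $A_N$ and $c$. The same task can be carried out in time:
\begin{enumerate}
\item[(i)] $\Ot(\kappa\sqrt n(\sqrt m+m^{1/3}/\epsilon))$ with the read-only QRAM of \cite{nan};
\item[(ii)] $\Ot(\kappa\sqrt{mn}+\kappa(\sqrt m\,n^{1/4}+\sqrt n)/\epsilon)$ if quantum random access gates are also available;
\item[(iii)] $\Ot(\kappa\sqrt\rho\,(\sqrt n+n^{1/4}/\epsilon))$ in the setting of (ii), if $A$ has at most $\rho$ nonzeros per row.
\end{enumerate}
\end{theorem}

For instance, let $m=\Theta(n)$, $\epsilon=n^{-1/2}$ and $\kappa=\Ot(1)$. The running time $n^{3/2}$ of \cite{nan} drops to $n^{4/3}$ in case (i) and to $n^{5/4}$ in case (ii). With polylogarithmic sparsity it drops from $n$ to $n^{3/4}$. The theorem also holds for steepest edge prices. There it avoids the factor $\max_jc_j$ of \cite{nan}, but its relative error is the constant $\xi$ rather than $\epsilon$.

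Thm.~\ref{thm:main} gains nothing when $\epsilon$ is constant. That regime is covered by a simpler subroutine, which is a direct application of the fast quantum OR lemma \cite{or}.

\begin{theorem}
\label{thm:low}
There is a quantum subroutine that either declares the basis optimal, in which case $\zeta^*<\epsilon$, or returns $k\in N$ with $\bar c_k<0$. It makes $\Ot(\alpha\kappa^3/\epsilon^2)$ calls to $U_B$. With read-only QRAM it runs in time $\Ot(\kappa^2\epsilon^{-2}(\kappa\sqrt m+\sqrt n))$.
\end{theorem}

Since $\min\{\sqrt n+n^{1/4}/\epsilon,\ 1/\epsilon^2\}\le 2n^{1/4}/\epsilon$, a basis with $\kappa=\Ot(1)$ can be priced with the equivalent of $\Ot(n^{1/4}/\epsilon)$ solves for every $\epsilon$. Finally, neither term in the query bound of Thm.~\ref{thm:main} can be removed.

\begin{theorem}
\label{thm:lower}
Let $\kappa\ge16$, $\alpha=1$, and let $n=2m-1$ be large. Suppose that $A_N$ and $c$ are known and that $A_B$ is accessible only through $U_B$.
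\begin{enumerate}
\item[(a)] If $\kappa/\epsilon\ge C\sqrt n\log^2n$ for a suitable constant $C$, distinguishing $\bar c_N\ge0$ from $\zeta^*\ge\epsilon$ takes $\Omega(\kappa n^{1/4}/(\epsilon\log^2n))$ calls to $U_B$.
\item[(b)] For every $\epsilon$, the task of Thm.~\ref{thm:main} takes $\Omega(\kappa\sqrt n)$ calls to $U_B$.
\end{enumerate}
\end{theorem}

Thus the query bound is tight up to logarithms when $1/\epsilon\le n^{1/4}$, and also when $1/\epsilon\ge C\kappa^{-1}\sqrt n\log^2n$. These two ranges cover every $\epsilon$ once $\kappa\ge Cn^{1/4}\log^2n$.

Sect.~\ref{sec:lit} discusses earlier work and Sect.~\ref{sec:simplex} fixes terminology. Sect.~\ref{sec:overview} describes the model and the idea, and Sect.~\ref{sec:details} gives the subroutines. Sect.~\ref{sec:qram} derives the running times, and Sect.~\ref{sec:future} lists open questions. Proofs are collected in the appendix.

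\section{Comparison with the existing literature}
\label{sec:lit}
The closest work is \cite{nan}, whose concrete resource requirements are studied in \cite{ammann}. We are not aware of a later reduction in its number of solves. The cost of each solve has been reduced, to $O(\alpha\kappa\log\frac1\epsilon)$ block encoding queries \cite{costa} and to the optimal $O(\kappa\sqrt d\log\frac1\epsilon)$ queries for $d$-sparse matrices \cite{bhk,brsl}. These results leave the factor $\sqrt n/\epsilon$ in place. So do minimum finding over black-box estimators \cite{bae} and the simultaneous estimation of $n$ expectation values \cite{huggins}. Table~\ref{tab:lit} compares the bounds.

\begin{table}[ht]
\centering
\caption{Cost of quantum pricing, without polylogarithmic factors.}
\label{tab:lit}
\begin{tabular}{|l|c|c|c|}
\hline
Subroutine & Calls to $U_B$ & Time, read-only QRAM & Time, setting (iii)\\
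\hline
\cite{nan} with an optimal QLSA & $\alpha\kappa\sqrt n/\epsilon$ & $\kappa\sqrt{mn}/\epsilon$ & $\kappa\sqrt{\rho n}/\epsilon$\\
Thm.~\ref{thm:main} & $\alpha\kappa(\sqrt n+n^{1/4}/\epsilon)$ & $\kappa\sqrt n(\sqrt m+m^{1/3}/\epsilon)$ & $\kappa\sqrt\rho(\sqrt n+n^{1/4}/\epsilon)$\\
Thm.~\ref{thm:low} & $\alpha\kappa^3/\epsilon^2$ & $\kappa^2(\kappa\sqrt m+\sqrt n)/\epsilon^2$ & $\kappa^2(\kappa\sqrt\rho+\sqrt n)/\epsilon^2$\\
\hline
\end{tabular}
\end{table}

One can also compute the dual vector explicitly. This costs $\Omega(m)$ but depends only logarithmically on $1/\epsilon$, so it is preferable when $m$ or $\epsilon$ is very small. In particular, conjugate gradients on the normal equations price all columns classically in $\Ot(\kappa\,\mathrm{nnz}(A_B)+\mathrm{nnz}(A))$ operations. This is already below the QRAM-free bounds of \cite{nan}, and we therefore do not pursue that model. For sparse, well-conditioned problems with $m=\Theta(n)$, part (iii) of Thm.~\ref{thm:main} extends the range of sublinear-time pricing from $1/\epsilon\ll n^{1/2}$ to $1/\epsilon\ll n^{3/4}$.

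Our construction borrows several ideas. Holding $r$ candidates at once, and balancing a setup cost against a search cost, comes from Ambainis's walk \cite{ambainis} and Belovs's learning graphs \cite{belovs}. The analysis by positive and negative witnesses follows the effective spectral gap method \cite{lmrss}. Stacking $r$ local constraints at normalization $\sqrt r$ is spectral gap amplification \cite{somma}. Our phase states resemble those of gradient estimation \cite{jordan}, and expressing a solve as a kernel projection is as in \cite{dalzell}. The lower bound composes OR with a moment-matching measure, in the spirit of \cite{bkt}.

\section{Overview of the pricing step}
\label{sec:simplex}
Assume that $A$ has no zero column. For $k\in N$ define
\[
u_k:=A_B^{-1}A_k,\qquad \bar c_k:=c_k-c_B^\top u_k,\qquad w_k:=\|(u_k,t_k)\|,\qquad \zeta_k:=-\bar c_k/w_k .
\]
A feasible basis is optimal if $\bar c_N\ge0$, and otherwise any $k$ with $\bar c_k<0$ may enter. The default $t_k=c_k$ gives the prices of Sect.~\ref{sec:intro}. The choice $t_k=0$ gives the steepest edge rule as stated in \cite{nan}, and $t_k=1$ divides by the Euclidean length of the edge direction. The proof of Thm.~\ref{thm:main} applies to all three. By our normalization,
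\[
\|A_k\|\le\|u_k\|\le\kappa\|A_k\|,\qquad \zeta_k\le1+|c_k|/\|A_k\| .
\]

\section{Quantum implementation: overview}
\label{sec:overview}
\subsection{Preliminaries}
We write $(u,v)$ for $u$ stacked on $v$, and logarithms have base $2$. A {\em block encoding} of $M$ with normalization $\Lambda$ is a unitary that contains $M/\Lambda$ as a block. The input consists of three unitaries on polylogarithmically many qubits, together with their inverses and controlled versions:
\begin{itemize}
\item $U_B$ is a block encoding of $A_B$ with normalization $\alpha\ge1$;
\item $U_c$ prepares the state with amplitudes $c_B$;
\item $U_N$, given $k$, reports whether $k\in N$ and, if so, returns $\|A_k\|$ and $c_k$ and prepares $A_k/\|A_k\|$.
\end{itemize}
The bound $\kappa$ is known. The notation $\Ot$ hides polynomials in $\log(mn\alpha\kappa/\epsilon)$ and in the bit length of an entry. In Sect.~\ref{sec:batch} it also hides logarithms of the parameters introduced there.

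We use amplitude estimation \cite{bhmt}, which estimates a probability to additive error $\gamma$ with $O(1/\gamma)$ calls. We also use sums and products of block encodings \cite{gslw}, and the next two results.

\begin{theorem}[\cite{gslw}, singular value thresholds and amplification]
\label{thm:svt}
Let $M$ have a block encoding with normalization $\Lambda$, and let $0<\Delta\le\Lambda$ and $0<\gamma<1/2$.
\begin{enumerate}
\item[(a)] With $O(\frac\Lambda\Delta\log\frac1\gamma)$ calls one can block-encode $P(\sqrt{M^\dagger M})$ with normalization $1$, for a real function $P$ with $|P|\le1$ on $[0,\Lambda]$, $P\ge1-\gamma$ on $[0,\Delta/2]$, and $|P|\le\gamma$ on $[\Delta,\Lambda]$.
\item[(b)] If $\|M\|\le1\le\Lambda$, then with $O(\Lambda\log\frac\Lambda\gamma)$ calls one can block-encode $M$ with normalization $2$ and error $\gamma$.
\end{enumerate}
The number of extra gates per call is linear in the number of ancilla qubits.
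\end{theorem}
If $M$ has no singular value in $(0,\Delta)$, part (a) gives the projector onto $\ker M$ up to error $\gamma$. Such errors, and those of finite-precision rotations, can be made inverse polynomial in the total cost at polylogarithmic expense. We omit them below.

\begin{theorem}[\cite{or}, building on \cite{hlm}]
\label{thm:or}
Let $E_1,\dots,E_n$ be projectors such that the reflection about $E_k$, controlled on $k$, costs $T$ operations. Let $0<\gamma\le1/2$ and $\gamma',\varphi>0$. There is a test using one copy of a state and $\Ot(\sqrt n\,T/\gamma')$ operations with the following properties. If some $E_k$ has expectation at least $1-\gamma$, it accepts with probability at least $(1-\gamma)^2/4-\gamma'$. If every $E_k$ has expectation at most $\varphi$, it accepts with probability at most $3\varphi n+\gamma'$.
\end{theorem}

\subsection{High-level description of the quantum subroutines}
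Split the columns into $r$ blocks and give each block a register, called a {\em slot}. Ideally, a slot holds a superposition of the columns of its block. Each column is accompanied by a short phase state from which the sign of its shifted reduced cost can be read.

We never prepare these states. Instead we write linear constraints that describe them, and add constraints saying that no slot contains an improving column. If the basis is optimal, the system has an approximate solution with constant overlap on a fixed start vector. If one column is improving, every approximate solution has small overlap. Thm.~\ref{thm:svt} tells the two cases apart.

The cost is the normalization of the system times the size of a certificate of inconsistency. The normalization is about $\sqrt r+1/\epsilon$, and not $\sqrt r/\epsilon$, because all slots share one cost vector. The certificate has size about $\sqrt r+\sqrt{n/r}$. Its first term pays for filling the slots, and its second for reaching the improving column within its block. Taking $r=\min\{\sqrt n,1/\epsilon^2\}$ gives $\sqrt n+n^{1/4}/\epsilon$.

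The difficulty is that the vectors $u_k$ are unknown and may be almost parallel, so $r$ of them can form a matrix of norm $\sqrt r$. Two devices prevent this loss. We access the matrix only through the projector onto its graph, which has norm $1$. We also arrange the certificate so that the contributions of different slots are exactly orthogonal.

\section{Details of the quantum implementation}
\label{sec:details}
\subsection{Handling many columns with one solve}
\label{sec:graph}
For a matrix $V$, let $\mathcal G(V):=\{(V\eta,\eta)\}$ be its graph.

\begin{proposition}
\label{prop:graph}
Let $X\in\R^{m\times r}$ have a block encoding with normalization $\nu\ge1$. Let $\theta\in\R^r$ be given by its norm and a state preparation circuit, and put $V=(A_B^{-1}X,\theta^\top)$. The projector onto $\mathcal G(V)$ can be block-encoded with normalization $1$, using $\Ot(\alpha\kappa)$ calls to $U_B$ and $\Ot(\nu\kappa)$ calls to the circuits for $X$ and $\theta$.
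\end{proposition}

\begin{proposition}
\label{prop:norm}
Given $k\in N$, one can estimate $w_k$ to relative error $\gamma$, with failure probability $\gamma'$, using $\Ot(\frac{\alpha\kappa}{\gamma}\log\frac1{\gamma'})$ calls to $U_B$ and $\Ot(\frac{\kappa}{\gamma}\log\frac1{\gamma'})$ calls to $U_N$.
\end{proposition}

\subsection{Sign testing in batches}
\label{sec:batch}
We first treat an abstract problem. For $i=1,\dots,r$, a circuit prepares a unit vector $\ket{\sigma_i}=\sum_x\sigma_i(x)\ket x$. We call the strings $x$ {\em candidates}, and regard candidates for different $i$ as distinct. Write $\Pr_i$ and $\mathbb E_i$ for the distribution $|\sigma_i(x)|^2$. Each candidate has a real vector $v_x$, with $\mathbb E_i\|v_x\|^2\le17$ for all $i$. There is also a real vector $\hat c$ of known norm at most $2$, and we set $y_x:=\hat c^\top v_x$.

Given $\lambda,\delta\in(0,1]$, let $p:=\lceil C_0\log\frac{2r}{\lambda\delta}\rceil$ for a large absolute constant $C_0$. We want to distinguish two cases:
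\begin{itemize}
\item[(Y)] $\Pr_i[y_x\ge\delta\text{ and }\|v_x\|\le4]\ge\lambda$ for some $i$;
\item[(N)] $\Pr_i[y_x>0]\le2^{-p}$ for every $i$.
\end{itemize}

A slot has one {\em idle} basis state $\ket\bot$, and {\em active} basis states $\ket{x,j,0}$ and $\ket{x,j,1}$ with $-p\le j<p$. A {\em configuration} $g$ is a basis state of the $r$ slots. Let $V_g$ be the matrix whose $i$-th column is $v_x$ if slot $i$ holds some $(x,j,0)$, and zero otherwise. Let $\Pi_g$ be the projector onto $\mathcal G(V_g)$.

A {\em step} consists of $\Ot(1)$ gates and $O(1)$ of the following operations or their inverses:
\begin{itemize}
\item preparing $\ket{\sigma_i}$ given $i$, or preparing $\hat c/\|\hat c\|$;
\item applying a block encoding of $\Pi_g$, controlled on $g$;
\item exchanging slot $i$ with a work register, given $i$, while updating a counter of active slots.
\end{itemize}

\paragraph{Constraints on one slot.}
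Let $\bra R:=\bra0-\ii\bra1$ and $\bra L:=\bra0+\ii\bra1$. Define $h(\omega)=\sum_{j=0}^{p-1}h_j\omega^j:=((1-\ii\omega)/2)^{p-1}$, so that $\sum_j|h_j|=1$. The following operators act as the identity on $x$ and vanish on $\ket\bot$:
\[
\sA:=\sqrt{2p}\,I\otimes\bra0\bra R,\qquad
\sK:=I\otimes\sum_{j=-p}^{p-2}\ket j\big(\bra{j+1}\bra R-\bra j\bra L\big),\qquad
\sF:=\sqrt{2p}\,I\otimes\sum_{j=0}^{p-1}h_j\bra j\bra R .
\]
They anchor the phase state at $j=0$, link consecutive values of $j$, and filter for a positive sign, respectively. For $0\le\ell<r$ put
\[
a_\ell:=\sqrt{\tfrac{\ell+1}{r+1}},\qquad b_\ell:=\sqrt{\tfrac{r-\ell}{r+1}},\qquad
\sM_{i,\ell}:=\big(a_\ell\ket{\sigma_i}\bra\bot-b_\ell\sA,\ \sK,\ \sF\big).
\]

\paragraph{The full system.}
Add one more basis state $\ket\star$, and write a vector as $\Psi=\Psi_\star\ket\star+\psi$, with $\psi$ in the space of the $r$ slots. If slot $i$ of $g$ holds $(x,j,0)$, let $\nabla\psi(g)_i$ be the amplitude in $\psi$ of the configuration obtained by changing it to $(x,j,1)$. Otherwise let $\nabla\psi(g)_i=0$.

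For a scale $s>0$, the vector $\cL_s\Psi$ is the direct sum of:
\begin{enumerate}
\item[(L1)] the scalar $\Psi_\star/\sqrt{r+1}-\psi(\bot,\dots,\bot)$;
\item[(L2)] for each $i$, the result of applying $\sM_{i,\ell}$ to slot $i$ of $\psi$, where $\ell$ counts the other active slots;
\item[(L3)] for each $g$, the vector $\Pi_g\big(-\hat c\,\psi(g)/s,\ \nabla\psi(g)\big)$.
\end{enumerate}
The scales that we use are $\mathcal S:=\{\delta(1+1/p)^j: j=0,1,\dots\}\cap[\delta,8]$. There are $O(p^2)$ of them.

\begin{proposition}
\label{prop:no}
In case (N), for every $s>0$ there is a unit vector $\Psi$ with $\Psi_\star=1/\sqrt2$ and $\|\cL_s\Psi\|^2\le3r2^{-p}$.
\end{proposition}

\begin{proposition}
\label{prop:yes}
In case (Y), there is $s\in\mathcal S$ such that $|\Psi_\star|\le W\|\cL_s\Psi\|$ for all $\Psi$. Here $W:=C_1p^3(\sqrt r+1/\sqrt\lambda)$, and $C_1$ is an absolute constant independent of $C_0$.
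\end{proposition}

\begin{algorithm}[ht]
\caption{Test a batch of signs: {\sc BatchSign}$(r,\lambda,\delta)$.}
\begin{algorithmic}[1]
\STATE {\bf Input:} the operations that make up a step, and parameters $r,\lambda,\delta$.
\STATE {\bf Output:} 1 in case (Y) and 0 in case (N), with bounded error.
\STATE For each $s\in\mathcal S$, form the block encoding of Thm.~\ref{thm:svt}(a) with $M=\cL_s$, $\Delta=1/(10W)$, $\gamma=1/100$.
\STATE Apply it to $O(\log|\mathcal S|)$ copies of $\ket\star$, and record how often the ancillas indicate success.
\STATE Return 1 if this frequency is below $0.2$ for some $s$, and 0 otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:batch}
{\sc BatchSign} distinguishes (Y) from (N) with bounded error in $\Ot((\sqrt r+1/\delta)(\sqrt r+1/\sqrt\lambda))$ steps.
\end{theorem}

\subsection{Choosing the entering column}
\label{sec:pricing}
Let $\xi':=\xi/(2\lceil\log n\rceil+3)$, and let $\delta$ be the largest power of $2$ not exceeding $\xi'\epsilon/8$. Split the column indices into $r$ blocks of $\lceil n/r\rceil$ consecutive indices, padding if needed. Put $\lambda:=1/(2\lceil n/r\rceil)$ and $\hat c:=(c_B,-1)$.

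Let $N'$ be the intersection of $N$ with an interval, and let $\tau\ge\epsilon/2$. The circuit for $\ket{\sigma_i}$ draws $k$ uniformly from block $i$. If $k\in N'$, it coherently computes an estimate $\hat w\ge\|A_k\|$ of $w_k$, with relative error $\xi'/4$ and failure probability at most $2^{-p}(\kappa+3)^{-2}$. The candidate $x$ is the content of all its registers, including the workspace. Set
\[
X_x:=A_k/\hat w,\qquad v_x:=(A_B^{-1}X_x,\theta_x),
\]
where $\theta_x$ is $c_k/\hat w+\tau$, rounded up to a multiple of $\delta$ and then clipped to $[-3,3]$. If $k\notin N'$, or the string is malformed, set $X_x=0$ and $\theta_x=0$.

We write {\sc Test}$(N',\tau)$ for {\sc BatchSign} on these data, repeated until its error probability is negligible over all the calls below.

\begin{proposition}
\label{prop:test}
{\sc Test}$(N',\tau)$ returns 1 if $\max_{k\in N'}\zeta_k\ge(1+\xi')\tau$, and returns 0 if $\zeta_k\le(1-\xi')\tau$ for all $k\in N'$.
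\end{proposition}

\begin{algorithm}[ht]
\caption{Check optimality or select a column: {\sc Price}$(\epsilon,\xi,r)$.}
\begin{algorithmic}[1]
\STATE {\bf Input:} $U_B,U_c,U_N$, tolerances $\epsilon,\xi$, number of slots $r$.
\STATE {\bf Output:} ``optimal'', or an index $k\in N$.
\STATE Run {\sc Test}$(N,\tau)$ for $\tau=\epsilon(1+\xi')^j$, $j=-1,0,1,\dots$, up to an a priori bound on $\zeta^*$.
\STATE If all tests return 0, return ``optimal''. Otherwise let $\tau$ be the largest accepted value, and $N'\leftarrow N$.
\WHILE{the interval defining $N'$ contains more than one index}
\STATE Set $\tau\leftarrow\tau(1-\xi')/(1+\xi')$. Test both halves of the interval, and keep one that is accepted.
\ENDWHILE
\STATE Return the remaining index.
\end{algorithmic}
\end{algorithm}

Let $X_g$ and $\theta_g$ be formed from the $X_x$ and $\theta_x$ in the way that $V_g$ is formed from the $v_x$. Let $\nu\ge1$ be a normalization with which $X_g$ can be block-encoded from $\Ot(1)$ accesses to the slots and to the column data.

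The value $\nu=\sqrt r$ is always possible. Indeed, the columns of $X_g$ have norm at most $1$, so $U_N$ lets us block-encode $\ket i\mapsto\ket i\otimes X_ge_i$. We then project the first register onto the uniform superposition.

\begin{theorem}
\label{thm:price}
For $1\le r\le\min\{\sqrt n,\epsilon^{-2}\}$, {\sc Price} meets the output guarantee of Thm.~\ref{thm:main} in $\Ot(\sqrt{n/r}/\epsilon)$ steps. A step uses $\Ot(\alpha\kappa)$ calls to $U_B$, $\Ot(\nu\kappa)$ accesses to the slots and the remaining data, and $\Ot((\alpha+\nu)\kappa)$ other gates.
\end{theorem}
Taking $r=\lfloor\min\{\sqrt n,\epsilon^{-2}\}\rfloor$ and $\nu=\sqrt r$ gives both query bounds of Thm.~\ref{thm:main}.

\section{Faster implementation with QRAM}
\label{sec:qram}
A read-only QRAM returns classical data at a superposition of addresses in time $\Ot(1)$. We store $c$, the column norms, the list $B$ and its inverse map. For $c_B$ and for each column of $A$ we also store a binary tree of partial sums of squares, from which the corresponding state is prepared in time $\Ot(1)$ \cite{kp}. As in \cite{nan}, the pricing time excludes the classical work of normalizing and maintaining the data.

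The construction used for $X_g$ also applies to $A_B$, and gives $U_B$ in time $\Ot(1)$ with $\alpha=\sqrt m$. If a slot access takes time $T_{\rm acc}$, Thm.~\ref{thm:price} yields the running time
\begin{equation}
\label{eq:time}
\Ot\big(\kappa(\alpha+\nu T_{\rm acc})\sqrt{n/r}\,/\epsilon\big).
\end{equation}

With ordinary gates, $T_{\rm acc}=\Ot(r)$. Take $r=\lfloor\min\{m^{1/3},\epsilon^{-2}\}\rfloor$ and $\nu=\sqrt r$. Then $\nu r\le\sqrt m$, and \eqref{eq:time} gives part (i) of Thm.~\ref{thm:main}.

A quantum random access gate exchanges a work qubit with a memory qubit whose address is in superposition \cite{ambainis}. This is a stronger assumption than the one in \cite{nan}, and we need it on $\Ot(\sqrt n)$ qubits. It makes $T_{\rm acc}=\Ot(1)$, and $r=\lfloor\min\{\sqrt n,\epsilon^{-2}\}\rfloor$ gives part (ii).

For part (iii), store for each row of $A$ a sorted list of $\rho$ distinct positions that includes its nonzeros. Let $k_i$ be the column index held by slot $i$, or the first index of block $i$ if the slot is idle. Since $i$ can be computed from $k_i$, we can block-encode $\ket i\mapsto\ket{k_i}\otimes X_ge_i$. Controlled on the row index in the second register, we project the first register onto the uniform superposition over the list of that row. This encodes $X_g/\sqrt\rho$. The same construction with $k_i=B(i)$ encodes $A_B/\sqrt\rho$. Hence $\alpha=\nu=\sqrt\rho$, and \eqref{eq:time} with the same $r$ as in (ii) gives (iii).

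\section{Future research}
\label{sec:future}
Our bounds do not match in the range $n^{1/4}\ll1/\epsilon\ll\sqrt n/\kappa$. They are also not known to be tight for $m\ll n$, or when individual entries of the basis can be queried, since Thm.~\ref{thm:lower} concerns block encodings. It would be useful to obtain parts (ii) and (iii) of Thm.~\ref{thm:main} with read-only memory. Finally, we have only treated pricing. The ratio test of \cite{nan} also nests sign estimation inside search, and is a natural next target for {\sc BatchSign}.

\appendix
\section{Proofs}

\subsection{Proofs from Section \ref{sec:graph}}
\begin{proof}{Prop.~\ref{prop:graph}}
Let $\beta:=\nu/\|(\nu,\theta)\|$ and
\[
Y:=\begin{pmatrix}I&0&-X\\0&\beta&-\beta\theta^\top\end{pmatrix}.
\]
The last row has norm at most $\nu$, so $Y$ has a block encoding with normalization $O(\nu)$.

For a vector $(y,t)$, let $\mu:=\|Y^\top(y,t)\|=\|(y,\ \beta t,\ X^\top y+\beta t\theta)\|$. Then $\|y\|\le\mu$, $\beta|t|\le\mu$, and $\beta|t|\|\theta\|\le(1+\nu)\mu$. Therefore
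\[
\nu|t|=\beta|t|\,\|(\nu,\theta)\|\le(1+2\nu)\mu\le3\nu\mu .
\]
It follows that the nonzero singular values of $Y$ are at least $1/\sqrt{10}$. By Thm.~\ref{thm:svt}(a), the projector $E$ onto $(\ker Y)^\perp$ has a block encoding with constant normalization at the cost of $\Ot(\nu)$ calls. None of these calls involves $U_B$.

Let $\hat A:=\mathrm{diag}(A_B,I_{r+1})$. By Thm.~\ref{thm:svt}(b) it has a block encoding with constant normalization at the cost of $\Ot(\alpha)$ calls to $U_B$. We have $\ker(E\hat A)=\hat A^{-1}\ker Y=\mathcal G(V)$. The nonzero singular values of $E\hat A$ are those of $\hat A^\top$ restricted to the range of $E$, so they are at least $1/\kappa$. Thm.~\ref{thm:svt}(a) now gives the projector with $\Ot(\kappa)$ uses of $E\hat A$.
\end{proof}

\begin{proof}{Prop.~\ref{prop:norm}}
Apply Prop.~\ref{prop:graph} with $r=\nu=1$, $\theta=0$ and $X=A_k/w$, for $w=2^j\|A_k\|$ and $0\le j\le\lceil\log\kappa\rceil$. The projection of the last standard basis vector has squared norm $(1+\|u_k\|^2/w^2)^{-1}$. For some $j$ this lies in $[1/2,4/5]$.

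Estimate all these numbers to within a small constant times $\gamma$, by amplitude estimation and medians. Any estimate that falls in $[0.4,0.9]$ determines $\|u_k\|$, and hence $w_k$, to relative error $\gamma$.
\end{proof}

\subsection{Proofs from Section \ref{sec:batch}}
Fix $s$, write $\cL=\cL_s$, and define
\[
z_x:=\frac{y_x}{s},\quad \omega_x:=\frac{1+\ii z_x}{1-\ii z_x},\quad
\ket{q_x}:=\frac{\ket0+z_x\ket1}{1-\ii z_x},\quad
\ket{\phi_i}:=\frac1{\sqrt{2p}}\sum_x\sum_{j=-p}^{p-1}\sigma_i(x)\,\omega_x^j\ket{x,j}\ket{q_x}.
\]
Since $z_x$ is real, $|\omega_x|=1$, and $q_x$ and $\phi_i$ are unit vectors. Direct calculation gives $\langle R|q_x\rangle=1$ and $\langle L|q_x\rangle=\omega_x$, and then
\begin{equation}
\label{eq:basic}
\sA\phi_i=\sigma_i,\qquad \sK\phi_i=0,\qquad \|\sF\phi_i\|^2=\mathbb E_i|h(\omega_x)|^2,\qquad
|h(\omega_x)|^2=\Big(1-\frac{(z_x-1)^2}{2(1+z_x^2)}\Big)^{p-1}.
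\end{equation}
In particular $|h(\omega_x)|\le1$ always, $|h(\omega_x)|^2\le2^{1-p}$ if $z_x\le0$, and $|h(\omega_x)|\ge1/2$ if $1\le z_x\le1+1/p$.

For $S\subseteq\{1,\dots,r\}$, let $\Phi_S$ be the product state with $\phi_i$ in the slots $i\in S$ and $\bot$ elsewhere. For $i\notin S$, let $\Phi_S^{-i}$ be the same state with slot $i$ omitted. Put
\[
D_\ell:=\binom r\ell^{-1/2}\sum_{|S|=\ell}\Phi_S,\qquad T_\ell:=\binom{r+1}{\ell+1}.
\]
The $D_\ell$ are orthonormal. We have $a_\ell^2T_\ell=\binom r\ell$ and $b_\ell^2T_\ell=\binom r{\ell+1}$. Hence, for any fixed $i$ and with $\ell=|S|$ in each term,
\begin{equation}
\label{eq:split}
\sum_{\ell'=0}^rD_{\ell'}=\sum_{S\not\ni i}T_\ell^{-1/2}\,\Phi_S^{-i}\otimes\big(a_\ell^{-1}\ket\bot+b_\ell^{-1}\ket{\phi_i}\big).
\end{equation}

For the analysis only, define two more operators on a slot:
\[
\sZ:=\sum_{x,j}\ket{x,j,0}\big(\bra{x,j,1}-z_x\bra{x,j,0}\big),\qquad
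\sV\ket{x,j,0}:=\ket{x,j,0}\otimes v_x .
\]
A subscript $i$ indicates the slot acted on. The register that receives $v_x$ is common to all slots.

Let $\eta_1,\dots,\eta_r$ be vectors such that $\eta_i$ is supported on configurations whose slot $i$ has the form $(x,j,0)$. Write $\eta(g):=(\eta_i(g))_i$. Then
\begin{equation}
\label{eq:pair}
\sum_i\langle\eta_i|\sZ_i\psi\rangle=\sum_g\Big\langle\big(V_g\eta(g),\eta(g)\big)\Big|\big(-\hat c\,\psi(g)/s,\nabla\psi(g)\big)\Big\rangle .
\end{equation}
The left vector in each term lies in $\mathcal G(V_g)$, so we may insert $\Pi_g$. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:key}
\Big|\sum_i\langle\eta_i|\sZ_i\psi\rangle\Big|\le\Big(\sum_i\|\eta_i\|^2+\Big\|\sum_i\sV_i\eta_i\Big\|^2\Big)^{1/2}\|\cL\Psi\| .
\end{equation}

\begin{proof}{Prop.~\ref{prop:no}}
Take $\Psi=\frac1{\sqrt2}\big(\ket\star+(r+1)^{-1/2}\sum_\ell D_\ell\big)$. Component (L1) vanishes.

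Since $\sZ\phi_i=0$, we have $\nabla\psi(g)=V_g^\top\hat c\,\psi(g)/s$ for all $g$. This says that the vector projected in (L3) is orthogonal to $\mathcal G(V_g)$, so (L3) vanishes.

By \eqref{eq:basic} and \eqref{eq:split}, the first two parts of (L2) vanish. The third part contributes at most $\sum_i\|\sF\phi_i\|^2\le r(2^{1-p}+2^{-p})$ to $\|\cL\Psi\|^2$.
\end{proof}

For Prop.~\ref{prop:yes} we first work on one slot. Given $i$ and $\ell$, say that a linear functional on slot $i$ has a {\em certificate of size $G$} if it equals $\bra\chi\sM_{i,\ell}+\bra\eta\sZ$, where $\eta$ is supported on the states $(x,j,0)$ and $\|\chi\|,\|\eta\|,\|\sV\eta\|\le G$.

\begin{lemma}
\label{lem:slot}
(a) The functional $b_\ell\bra{\phi_i}-a_\ell\bra\bot$ has a certificate of size $O(p)$ that satisfies $(\bra{\phi_i}\otimes I)\sV\eta=0$.

(b) Let $\mathcal M$ be the set of candidates with $1\le z_x\le1+1/p$ and $\|v_x\|\le4$. If $\Pr_i[\mathcal M]\ge\lambda'>0$, then $a_\ell\bra\bot$ and $b_\ell\bra{\phi_i}$ both have certificates of size $O(p/\sqrt{\lambda'})$.
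\end{lemma}
\begin{proof}{Lemma~\ref{lem:slot}}
Fix $x$ and drop it from the subscripts. Let $\bra o:=\frac{\ii}{1+\ii z}(\bra1-z\bra0)$. Expanding both sides shows that
\[
\bra q=\bra R+\bra o,\qquad \omega^{-1}\bra L=\bra q+\bra o .
\]
Let $R_j$, $Q_j$, $O_j$ be the functionals $\omega^{-j}\bra{x,j}$ tensored with $\bra R$, $\bra q$, $\bra o$, respectively. Let $K_j$ be $\omega^{-j-1}$ times row $(x,j)$ of $\sK$. Note that $O_j$ is row $(x,j,0)$ of $\sZ$ times a scalar of modulus at most $1$. The two identities become
\begin{equation}
\label{eq:rec}
Q_j=R_j+O_j,\qquad R_{j+1}=R_j+2O_j+K_j .
\end{equation}

(a) Telescoping \eqref{eq:rec} from $j=0$ in both directions gives
\[
\frac1{2p}\sum_{j=-p}^{p-1}Q_j=R_0+\sum_j\gamma_jO_j+\sum_j\gamma_j'K_j,\qquad
\gamma_j=-\gamma_{-1-j}=\frac{2p-1-2j}{2p}\quad(0\le j<p),
\]
with $|\gamma'_j|\le1$. In particular $\sum_j\gamma_j=0$.

Multiply by $b_\ell\sqrt{2p}\,\overline{\sigma_i(x)}$ and sum over $x$. The left side becomes $b_\ell\bra{\phi_i}$. The terms with $R_0$ become
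\[
b_\ell\bra{\sigma_i}\sA=a_\ell\bra\bot-\bra{\sigma_i}\big(a_\ell\ket{\sigma_i}\bra\bot-b_\ell\sA\big).
\]
This gives a certificate with $\|\chi\|=O(p)$ and
\[
\eta(x,j,0)=-\ii\,b_\ell\sqrt{2p}\,\sigma_i(x)\,\gamma_j\,\omega_x^j/(1-\ii z_x).
\]
Thus $\|\eta\|^2\le4p^2$ and $\|\sV\eta\|^2\le4p^2\,\mathbb E_i\|v_x\|^2=O(p^2)$. Finally,
\[
(\bra{\phi_i}\otimes I)\sV\eta=-\ii\,b_\ell\sum_x\frac{|\sigma_i(x)|^2}{1+z_x^2}\,v_x\sum_j\gamma_j=0 .
\]

(b) By \eqref{eq:rec},
\[
\frac{1}{\sqrt{2p}}\bra x\sF=\sum_{j=0}^{p-1}h_j\omega^jR_j=h(\omega)R_0+\sum_{j=0}^{p-2}\gamma_j''(2O_j+K_j),\qquad|\gamma''_j|\le1 .
\]
For $x\in\mathcal M$ we have $|h(\omega)|\ge1/2$, so we can solve for $R_0$. Hence $\bra x\sA=\sqrt{2p}R_0$ is a combination of the rows of $\sF$, $\sK$, $\sZ$ that belong to $x$, with a coefficient vector of norm $O(p)$.

Let $\mu$ be the restriction of $\sigma_i$ to $\mathcal M$, divided by $\Pr_i[\mathcal M]$. Then $\langle\mu|\sigma_i\rangle=1$ and $\|\mu\|\le1/\sqrt{\lambda'}$, and
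\[
a_\ell\bra\bot=\bra\mu\big(a_\ell\ket{\sigma_i}\bra\bot-b_\ell\sA\big)+b_\ell\bra\mu\sA .
\]
Different candidates use disjoint rows, and $\|v_x\|\le4$ on $\mathcal M$. We therefore get a certificate of size $O(p/\sqrt{\lambda'})$ for $a_\ell\bra\bot$. Adding the certificate from (a) gives one for $b_\ell\bra{\phi_i}$.
\end{proof}

\begin{proof}{Prop.~\ref{prop:yes}}
The candidates in (Y) have $\delta\le y_x\le8$. By the pigeonhole principle there are a slot $i^*$ and a scale $s\in\mathcal S$ for which Lemma~\ref{lem:slot}(b) applies with $\lambda'=\lambda/|\mathcal S|$. Let
\[
H:=\sum_{\ell=0}^{r-1}\Big(\frac1{\ell+1}+\frac1{r-\ell}\Big)=O(\log2r)=O(p).
\]

{\em Step 1: filling the slots.} There are $n_\ell:=(r-\ell)\binom r\ell=(\ell+1)\binom r{\ell+1}$ pairs $(S,i)$ with $|S|=\ell$ and $i\notin S$. Put $\beta_\ell:=\sqrt{T_\ell}/n_\ell$, so that $n_\ell\beta_\ell^2=\frac1{\ell+1}+\frac1{r-\ell}$. For $0\le\ell'\le r$ we have
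\begin{equation}
\label{eq:tele}
\bra{D_{\ell'}}-\bra{D_0}=\sum_{\ell<\ell'}\beta_\ell\sum_{|S|=\ell,\ i\notin S}\bra{\Phi_S^{-i}}\otimes\big(b_\ell\bra{\phi_i}-a_\ell\bra\bot\big).
\end{equation}
Indeed, $(\ell+1)\beta_\ell b_\ell=\binom r{\ell+1}^{-1/2}$ and $(r-\ell)\beta_\ell a_\ell=\binom r\ell^{-1/2}$, so term $\ell$ equals $\bra{D_{\ell+1}}-\bra{D_\ell}$.

Substitute the certificates $(\chi_{i,\ell},\eta_{i,\ell})$ of Lemma~\ref{lem:slot}(a) into \eqref{eq:tele}, and apply the result to $\psi$. For fixed $i$ the vectors $\Phi_S^{-i}$ are orthonormal. Hence the terms with $\chi$ form the inner product of (L2) with a vector of squared norm $O(p^2)\sum_\ell n_\ell\beta_\ell^2=O(p^2H)$.

The remaining terms have the form \eqref{eq:pair}, with $\eta_i=\sum_S\beta_\ell\,\Phi_S^{-i}\otimes\eta_{i,\ell}$. In the same way, $\sum_i\|\eta_i\|^2=O(p^2H)$.

It remains to bound $\sum_i\sV_i\eta_i$. We claim that the vectors $\Phi_S^{-i}\otimes\sV\eta_{i,\ell}$ are pairwise orthogonal over all pairs $(S,i)$. Two pairs with different active sets $S\cup\{i\}$ give vectors with disjoint supports. Consider two pairs with the same active set and distinguished slots $i\ne i'$. The second vector has $\phi_i$ as a tensor factor in slot $i$, while $\bra{\phi_i}$ annihilates the first by Lemma~\ref{lem:slot}(a). This proves the claim.

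Therefore $\|\sum_i\sV_i\eta_i\|^2=O(p^2H)$, and \eqref{eq:key} gives
\begin{equation}
\label{eq:one}
|\langle D_{\ell'}|\psi\rangle-\langle D_0|\psi\rangle|=O(p\sqrt H)\,\|\cL\Psi\|\qquad\text{for all }\ell'.
\end{equation}

{\em Step 2: using the improving candidates.} Take the adjoint of \eqref{eq:split} with $i=i^*$. We have $a_\ell^{-2}+b_\ell^{-2}=(a_\ell b_\ell)^{-2}$. So, by Lemma~\ref{lem:slot}(b), the functional $a_\ell^{-1}\bra\bot+b_\ell^{-1}\bra{\phi_{i^*}}$ has a certificate of size $O(p/\sqrt{\lambda'})\,(a_\ell b_\ell)^{-2}$.

Only one slot is now involved, so the terms for different $S$ are orthogonal, both before and after applying $\sV$. Moreover $\binom{r-1}\ell/T_\ell=\frac{(\ell+1)(r-\ell)}{r(r+1)}\le2(a_\ell b_\ell)^2$. Thus
\[
\sum_{\ell=0}^{r-1}\binom{r-1}{\ell}T_\ell^{-1}(a_\ell b_\ell)^{-4}\le2\sum_{\ell=0}^{r-1}(a_\ell b_\ell)^{-2}=2(r+1)H .
\]
Using Cauchy--Schwarz and \eqref{eq:key} as in Step 1, we obtain
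\begin{equation}
\label{eq:two}
\Big|\frac1{r+1}\sum_{\ell'=0}^r\langle D_{\ell'}|\psi\rangle\Big|=O\Big(p\sqrt{\frac{H}{r\lambda'}}\Big)\|\cL\Psi\| .
\end{equation}

{\em Step 3: conclusion.} Average \eqref{eq:one} over $\ell'$ and combine it with \eqref{eq:two} to bound $|\langle D_0|\psi\rangle|$. By (L1),
\[
|\Psi_\star|\le\sqrt{r+1}\,\big(\|\cL\Psi\|+|\langle D_0|\psi\rangle|\big)=O\big(p\sqrt H(\sqrt r+1/\sqrt{\lambda'})\big)\|\cL\Psi\| .
\]
Since $H=O(p)$ and $1/\lambda'=O(p^2/\lambda)$, the proposition follows.
\end{proof}

\begin{proof}{Thm.~\ref{thm:batch}}
{\em Correctness.} Let $E_t$ be the spectral projector of $\sqrt{\cL^\dagger\cL}$ for the interval $[0,t]$.

In case (Y), take the scale of Prop.~\ref{prop:yes} and $\Psi=E_\Delta\ket\star$. Then $\|\Psi\|^2=\Psi_\star\le W\Delta\|\Psi\|$, so $\|\Psi\|\le1/10$. The success probability at this scale is at most $0.01+\gamma^2<0.02$.

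In case (N), choose $C_0$ large enough that $3r2^{-p}\le(\Delta/200)^2$. This is possible because $rW^2=O(p^6(r/\lambda)^2)=O(p^62^{2p/C_0})$. At every scale, the vector of Prop.~\ref{prop:no} then satisfies $\|(I-E_{\Delta/2})\Psi\|\le1/100$. Hence $\|E_{\Delta/2}\ket\star\|\ge1/\sqrt2-1/100$, and the success probability exceeds $0.4$.

A Chernoff bound and a union bound over $\mathcal S$ complete the proof of correctness.

{\em Cost.} We block-encode $\cL_s$ in one step.
\begin{itemize}
\item Component (L1) needs only a flag qubit for $\star$ and the counter of active slots. Its normalization is $O(1)$.
\item For (L2), prepare a uniform superposition over $i$ and move slot $i$ to the work register. The counter now holds $\ell$. Apply $\sM_{i,\ell}$, which has normalization $O(\sqrt p)$ and uses one preparation of $\sigma_i$. The total normalization is $O(\sqrt{pr})$.
\item For (L3), the map $\psi\mapsto\nabla\psi$ is encoded in the same way, with normalization $\sqrt r$: apply $\ket0\bra1$ to the last qubit of an active slot $i$, and move the slot back. The map $\psi\mapsto-\psi\otimes\hat c/s$ has normalization at most $2/\delta$. Stack the two maps and apply $\Pi_g$.
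\end{itemize}
The local operators are defined to vanish on strings that do not encode a slot state. Then $\cL^\dagger\cL$ preserves the span of the valid encodings, which contains $\ket\star$.

The overall normalization is $\Lambda=O(\sqrt{pr}+1/\delta)$, with $\Ot(1)$ ancillas. By Thm.~\ref{thm:svt}(a), each of the $\Ot(1)$ trials takes $O(\Lambda W)$ steps.
\end{proof}

\subsection{Proofs from Section \ref{sec:pricing}}
\begin{proof}{Prop.~\ref{prop:test}}
Call a candidate with $k\in N'$ {\em accurate} if $|\hat w-w_k|\le\xi'w_k/4$. An accurate candidate has $\|u_k\|/\hat w\le2$, and so $\|v_x\|\le4$. Every candidate has $\|v_x\|\le\kappa+3$. By the choice of failure probability, $\mathbb E_i\|v_x\|^2\le17$.

Before rounding and clipping, $y_x=\zeta_kw_k/\hat w-\tau$. Rounding lowers this by at most $\delta$. For an accurate candidate $|c_B^\top u_k|/\hat w\le2$, so clipping changes $y_x$ only if the old and new values are both at least $1$ or both at most $-1$.

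If $\zeta_k\ge(1+\xi')\tau$, an accurate candidate for $k$ has $\zeta_kw_k/\hat w-\tau\ge\xi'\tau/2\ge2\delta$, and hence $y_x\ge\delta$. These candidates have probability at least $\lambda$ in the block of $k$, so (Y) holds.

If all $k\in N'$ have $\zeta_k\le(1-\xi')\tau$, then $y_x>0$ is possible only when the norm estimate fails, so (N) holds. Thm.~\ref{thm:batch} concludes the proof.
\end{proof}

\begin{proof}{Thm.~\ref{thm:price}}
{\em Correctness.} The bound on $\zeta_k$ in Sect.~\ref{sec:simplex} shows that there are $\Ot(1)$ tests. Assume that all of them are correct.

If $\zeta^*\ge\epsilon$, the largest grid value $\tau$ with $(1+\xi')\tau\le\zeta^*$ is accepted. So the answer ``optimal'' implies $\zeta^*<\epsilon$. Otherwise the loop starts with $\tau\ge\max\{\zeta^*,\epsilon\}/(1+\xi')^2$.

Acceptance of $(N',\tau)$ implies $\max_{k\in N'}\zeta_k>(1-\xi')\tau$. Hence one of the two halves is accepted at the next threshold. After at most $\lceil\log n\rceil$ rounds, the remaining index satisfies
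\[
\zeta_k\ge(1-\xi')^{2\lceil\log n\rceil+3}\max\{\zeta^*,\epsilon\}\ge(1-\xi)\max\{\zeta^*,\epsilon\}.
\]
The same estimate shows that every threshold used is at least $\epsilon/2$.

{\em Cost.} We have $1/\delta=\Ot(1/\epsilon)$, $1/\lambda=O(n/r)$, and $\sqrt r\le\min\{1/\epsilon,\sqrt{n/r}\}$. So Thm.~\ref{thm:batch} gives the stated number of steps.

Preparing $\sigma_i$ is covered by Prop.~\ref{prop:norm}, and a candidate occupies $\Ot(1)$ qubits. Applying $\Pi_g$ is covered by Prop.~\ref{prop:graph}, since $V_g=(A_B^{-1}X_g,\theta_g^\top)$.

That proposition needs the state and the norm of $\theta_g$. To supply them, keep next to the slots a fixed binary tree whose nodes hold the partial sums of the integers $(\theta_g)_i^2/\delta^2$. An exchange updates $O(\log r)$ nodes by exact addition and subtraction. The tree is therefore a function of $g$ and does not affect interference. The norm is read at the root, and the state is prepared with $O(\log r)$ reads and rotations \cite{kp}. We count an access to a node as a slot access.
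\end{proof}

\subsection{Remaining proofs from Section \ref{sec:intro}}
\begin{proof}{Thm.~\ref{thm:low}}
Let $y:=A_B^{-\top}c_B$, $Z:=1+\|y\|^2/\kappa^2\in[1,2]$, and $\phi:=(y/\kappa,1)/\sqrt Z$. Let $e$ be the last standard basis vector. Apply Prop.~\ref{prop:graph} to $A_B^\top$ with $X=c_B/\kappa$ and $\theta=0$, and drop the zero coordinate. Projecting $e$ prepares $\phi$ with probability $1/Z\ge1/2$, at the cost of $\Ot(\alpha\kappa)$ calls.

Let $d_k$ be the unit vector in the direction of $(\kappa A_k,-c_k)$. A Hadamard test on $\phi$, with a block encoding of $\ket e\bra{d_k}$, uses $O(1)$ calls to $U_N$ and none to $U_B$. It yields a random sign with mean
\[
f_k=\frac{-\bar c_k}{Z\,\|(\kappa A_k,c_k)\|}.
\]
Since $\|(\kappa A_k,c_k)\|\le\kappa w_k$, the inequality $\zeta_k\ge\epsilon$ implies $f_k\ge\epsilon/(2\kappa)$.

Put $\delta:=\epsilon/(8\kappa(\lceil\log n\rceil+1))$. Run the Hadamard test coherently on $O(\delta^{-2}\log n)$ copies of $\phi$, and compare the empirical mean with a threshold $\tau$. This defines a projector $E_k$ on the copies and ancillas. By Hoeffding's inequality, its expectation is at least $0.99$ if $f_k\ge\tau+\delta$, and at most $1/(100n)$ if $f_k\le\tau-\delta$.

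Set $E_k=0$ for $k\notin N'$. Thm.~\ref{thm:or} with $\gamma'=1/100$, repeated, distinguishes $\max_{N'}f_k\ge\tau+\delta$ from $\max_{N'}f_k\le\tau-\delta$.

Start with $N'=N$ and $\tau=\epsilon/(2\kappa)-\delta$, and declare optimality upon rejection. Otherwise halve the interval as in {\sc Price}, lowering $\tau$ by $2\delta$ in each round. The final index has $f_k>\epsilon/(4\kappa)$, so $\bar c_k<0$.

In total we use $\Ot(\kappa^2/\epsilon^2)$ copies of $\phi$ and $\Ot(\sqrt n\,\kappa^2/\epsilon^2)$ further operations. With QRAM, take $\alpha=\sqrt m$ as in Sect.~\ref{sec:qram}.
\end{proof}

\begin{proof}{Thm.~\ref{thm:lower}}
Let $M:=m-1$. Index the rows by $0,\dots,M$ and the nonbasic columns by $1,\dots,M$. Take $c_B=e_0$ and $b=0$. By repetition, assume that the algorithm errs with probability at most $1/10$ and makes $q$ calls.

\smallskip
(a) {\em The instances.} Put $\gamma:=\kappa/5$ and $\Gamma:=\gamma/(3\epsilon)$. For $t\in\R^M$, viewed as a vector orthogonal to $e_0$, let
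\[
O_t:=\exp\big((te_0^\top-e_0t^\top)/\Gamma\big).
\]
The last $M$ coordinates of $O_te_0$ form the vector $\psi=\sin(\|t\|/\Gamma)\,t/\|t\|$. Set
\[
A_B:=\frac12\begin{pmatrix}1/\gamma&-\psi^\top\\0&I\end{pmatrix},\qquad A_k:=e_k/2,\qquad c_k:=0 .
\]
Then $\|A_B\|\le1$ and $\|A_B^{-1}\|\le2(\sqrt2\gamma+1)\le\kappa$. The matrix $A_B$ is the average of a fixed contraction and $-e_0e_0^\top O_t^\top(I-e_0e_0^\top)$. So it has a block encoding with $\alpha=1$ that uses one controlled call to $O_t^{-1}$.

We have $u_k=(\gamma\psi_k,e_k)$, and so $\zeta_k=\gamma\psi_k/\sqrt{1+\gamma^2\psi_k^2}$. Suppose that $\|t\|\le\Gamma$. If $t\le0$, then $\bar c_N\ge0$. If some $t_k=1$, then $\gamma\psi_k\ge3\epsilon\sin1\ge2\epsilon$, and so $\zeta_k\ge\epsilon$.

Let $P(t)\in[0,1]$ be the probability of the answer ``$\zeta^*\ge\epsilon$''. It is a matrix element of a product of fixed contractions and $2q$ controlled copies of $O_{\pm t}$. For real $t,t'$ we have $\|O_{t+\ii t'}\|\le e^{\|t'\|/\Gamma}$. Thus $P$ extends to an entire function with $|P(t+\ii t')|\le e^{2q\|t'\|/\Gamma}$. By the Paley--Wiener--Schwartz theorem, its distributional Fourier transform is supported in the Euclidean ball of radius $2q/\Gamma$.

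\smallskip
{\em Two measures.} Let $d:=\lceil2\log M\rceil$. By the extremal property of the Chebyshev polynomial $\mathcal T_d$, every real polynomial $f$ of degree at most $d$ satisfies
\[
|f(1)|\le\mathcal T_d(1+2/d^2)\max_{[-d^2,0]}|f|\le4\max_{[-d^2,0]}|f| .
\]
By the Hahn--Banach and Riesz theorems, evaluation at $1$ on these polynomials is represented by a signed measure on $[-d^2,0]$ of total variation at most $4$. Let $\pi_0$ be the unit mass at $1$ minus this measure. It annihilates all polynomials of degree at most $d$.

Let $K$ be a dilation of a fixed real, even Schwartz function, chosen so that $\hat K=1$ on $[-\frac1{4d^2},\frac1{4d^2}]$ and $\hat K=0$ outside $[-\frac1{2d^2},\frac1{2d^2}]$. Then $\|K\|_1=O(1)$, and Bernstein's inequality gives $\|K^{(d+1)}\|_1\le(2d^2)^{-d-1}\|K\|_1$. Taylor's formula now yields
\[
\|\pi_0*K\|_1\le5\,(d^2)^{d+1}\|K^{(d+1)}\|_1=O(2^{-d})=O(M^{-2}).
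\]

Let $\pi:=\pi_0-\pi_0*K$. Its Fourier transform vanishes on $[-\frac1{4d^2},\frac1{4d^2}]$. In particular its positive and negative parts have equal mass, which lies in $[1,3]$ for large $M$. Normalize them to probability measures $\mu_1$ and $\mu_0$, respectively. Then
\[
\mu_1(\{1\})\ge1/3,\qquad \mu_0([-d^2,0])\ge1-O(M^{-2}).
\]

{\em A polynomial for OR.} For $x\in\{0,1\}^M$, let $Q(x)$ be the mean of $P(t)$ when the $t_k$ are drawn independently from $\mu_{x_k}$. In the multilinear expansion of $Q$, the coefficient of $\prod_{k\in J}x_k$ is the integral of $P$ against $(\mu_1-\mu_0)^{\otimes J}\otimes\mu_0^{\otimes J^c}$.

For nonempty $J$, the Fourier transform of this finite measure vanishes on the ball of radius $\sqrt{|J|}/(4d^2)$. Suppose that this radius exceeds $2q/\Gamma$. Take an even Schwartz function whose transform is supported in this ball and equals $1$ near the ball of radius $2q/\Gamma$. Convolution with it fixes $P$ and annihilates the measure, so the coefficient is zero. Therefore
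\[
\deg Q\le(8qd^2/\Gamma)^2 .
\]

The hypothesis on $\kappa/\epsilon$ ensures that $d^2\sqrt M\le\Gamma$. Hence $Q(0)\le1/10+o(1)$ and $Q(e_k)\ge3/10-o(1)$ for every $k$. Symmetrizing $Q$ gives a univariate polynomial, of no larger degree, that takes values in $[0,1]$ on $\{0,\dots,M\}$ and changes by a constant between $0$ and $1$. Any such polynomial has degree $\Omega(\sqrt M)$ \cite{ns}. We conclude that $q=\Omega(\Gamma M^{1/4}/d^2)$, as claimed.

\smallskip
(b) Take $A_B=\mathrm{diag}(1,s_1,\dots,s_M)$, $A_k=e_k/\kappa$ and $c_k=-\epsilon/4$. If every $s_k=1/\kappa$, then $\zeta^*\le\epsilon/4$, and the only valid answer is ``optimal''. If a single $s_k$ is changed to $8/\kappa$, then $\|u_k\|=1/8$ and $\zeta_k\ge\epsilon$, so that answer is invalid.

Let $U_B$ be the direct sum of the plane rotations whose cosines are the diagonal entries. The change affects only summand $k$, by $O(1/\kappa)$ in norm. We apply the hybrid argument \cite{bbbv}. In the run on the unchanged instance, the norms of the components of the state in the $M$ summands add up to at most $\sqrt M$ at each call. So the $M$ distances between changed and unchanged final states add up to $O(q\sqrt M/\kappa)$. Each distance must be $\Omega(1)$, which gives $q=\Omega(\kappa\sqrt M)$.
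\end{proof}

\end{document}
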